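# CERTIFY OR REVERSE: EFFICIENT SAME-WORLD AUDITS FOR TABULAR TASKS WITH TIME-INDEXED UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When an efficient audit cannot rank two training sources, does its failure show that information is missing? We answer this for tabular tasks of horizon $H$, Markov policies, and interval or ellipsoidal uncertainty specified separately for each state, action, and time step. Let $\mu>0$ be the nominal utility margin and put $\ell=\min\{H,\ln(e/\mu)\}$. Either a polynomial-time semidefinite certificate proves the ranking in every compatible target, or the ranking is reversed in some target after the uncertainty radius is enlarged by $O(\sqrt{H\ell})$. The certified interval is also no wider than the exact interval at $O(\sqrt H)$ times the radius. Both statements require the enlarged set to consist of legal transition laws, and neither factor depends on the number of states or actions. Unless P = NP, the factor $\sqrt H$ is optimal up to a constant, and for margins at least $\exp(-H^\alpha)$ the ranking exponent $(1+\alpha)/2$ is optimal for every rational $\alpha\in(0,1]$. Time indexing is essential: if parameters are reused across steps, no enlargement depending only on the horizon permits polynomial-time ranking unless P = NP. The trained policies, or enclosures of them, are inputs to the audit.

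## 1 INTRODUCTION

A training source should be judged by the improvement it produces on a target task, after accounting for runs that exhaust their budget. The target is usually known only approximately. EnvAudit (Anonymous, 2026) studies this decision for a family of progress tasks and identifies two reasons why an audit can end without an answer. The audit may discard the fact that all policies face the same target. Alternatively, two compatible targets may rank the sources in opposite ways. The first failure calls for a better verifier, and the second for more data. That paper gives an example of each and leaves general certificate synthesis open.

**The question and the obstacle.** *Is there an efficient audit for general tabular tasks that abstains only when opposite rankings actually occur?* Exact same-world comparison is NP-hard (Petrik et al., 2016; Engelen et al., 2026), so some slack is needed. An additive tolerance would erase the small gains that make same-world reasoning useful. We instead allow the reversing target to lie in an uncertainty set enlarged by a factor $\lambda$, and ask how small $\lambda$ can be in polynomial time.

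**Main contribution.** We determine this factor for tabular tasks with Markov policies and time-indexed uncertainty, assuming that the enlarged set is legal. The precise contract is in Section 3.

1. A semidefinite program gives a sound interval for a comparison of $m$ policies. It is no wider than the exact interval at $9m\sqrt H$ times the radius (Theorem 1).
2. If it does not certify the nominal ranking, a reversing target exists at $27m\sqrt{H\ell}$ times the radius (Theorem 4). Comparing two budgeted sources with base-model fallback has $m=3$.
3. Unless P = NP, the first factor has optimal order in $H$, and the second has the optimal exponent at every margin scale $\exp(-H^\alpha)$ with rational $\alpha\in(0,1]$ (Theorems 7 and 8).
4. If parameters are reused across time, ranking is NP-hard at one fixed horizon for every constant enlargement (Theorem 9).

**Why the bounds matter.** A direct perturbation bound achieves enlargement $O(\sqrt H/\mu)$. Theorem 4 replaces $1/\mu$ by $\sqrt{\ln(e/\mu)}$. It never needs more than $O(mH)$, however small the gain or large the state space. An abstention therefore becomes a proof that the supplied information, weakened by a known factor, does not determine the decision.

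## 2 RELATED WORK

**Comparing policies under shared uncertainty.** Dynamic programming bounds the value of one policy under rectangular uncertainty (Iyengar, 2005). Petrik et al. (2016) study the worst-case difference from a baseline in discounted models. They prove NP-hardness, give a heuristic and a tractable case with a known baseline chain, and ask which uncertainty structures admit efficient algorithms. Engelen et al. (2026) prove coNP-hardness of regret certification for rectangular sets and $\forall\mathbb R$-completeness for general polytopes. Ariq and Ahmad (2026) derive pairwise simulation bounds. We know of no published polynomial-time guarantee for general finite-horizon comparisons with an enlargement independent of both model size and margin, or of matching lower bounds.

**Multiplier certificates: the closest technical foundation.** Our program applies the scaling method of robust control (Doyle, 1982). Its interpretation through operator-valued uncertainty is established (Ball et al., 2014), and its gap is unbounded for general feedback systems (Treil, 2000). Measuring conservatism by radius enlargement follows the matrix cube theorem of Ben-Tal and Nemirovski (2002), which treats affine dependence on the parameters. Wang et al. (2022) give Grothendieck-type guarantees for related programs on two-layer neural networks. The new content here is the analysis at arbitrary horizon, the guarantee for signs, and optimality among all polynomial-time audits.

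**Proof ingredients.** Applying Grothendieck's inequality separately to each link of a fixed multilinear form goes back to Carne (1980); see also Briët et al. (2009). A utility difference is a sum of $2^H$ such forms sharing their variables. We handle them together using color coding (Alon et al., 1995) and Parseval's identity, and then apply hypercontractivity (Bonami, 1970). Our first reduction uses the cut encoding of Alon and Naor (2006) and an amplification modeled on the polarization lemma of Sahai and Vadhan (2003).

## 3 COMPLETE UTILITY AND THE UNCERTAINTY CONTRACT

A task has explicitly listed state sets at times $0,\dots,H$, an initial distribution $d_0$, and terminal success probabilities $\rho$. All data are rational. The unknown parameters $x_i$ are divided into disjoint groups $I_1,\dots,I_H$, one for each step. Under policy $a\in\{1,\dots,m\}$, the transition matrix at step $t$ is

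$$P_t^a(x)=P_t^a+\sum_{i\in I_t}x_i\,\phi_i^a\psi_i^a, \tag{1}$$

where $\phi_i^a$ is a column and $\psi_i^a$ is a row. The worlds of radius $r$ form the cube $\mathcal W(r)=\{x:\|x\|_\infty\le r\}$. We normalize so that all matrices (1) are stochastic on $\mathcal W(1)$, and call these worlds *legal*. The audit is given a radius $r\in(0,1]$.

Every policy faces the same $x$. The audited quantity is

$$\tau(x)=\sum_{a=1}^m c_aJ_a(x),\qquad J_a(x)=d_0P_1^a(x)\cdots P_H^a(x)\rho. \tag{2}$$

We assume that the positive coefficients sum to at most $1$ and the negative ones to at least $-1$. Thus $|\tau|\le1$ in legal worlds. Write $\tau_0=\tau(0)$, $\mu=|\tau_0|$, and

$$w(r)=\tfrac12\Big(\max_{\mathcal W(r)}\tau-\min_{\mathcal W(r)}\tau\Big).$$

In the budget model of Anonymous (2026), sources A and B complete with world-independent probabilities $q_A,q_B$ and otherwise return the base policy. Their complete utilities differ by

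$$\tau=q_A(J_A-J_{\rm base})-q_B(J_B-J_{\rm base}), \tag{3}$$

which has the form (2) with $m=3$.

**Which contracts are covered?** Suppose $x_i$ moves the transition row of state $s$ and action $u$ in direction $\psi_i$. Then (1) holds with $\phi_i^a=\pi_a(u\mid s)\mathbf 1_s$. Two standard kinds of row set reduce to this form.

* For intervals $\{\delta:\sum_j\delta_j=0,\ |\delta_j|\le rh_j\}$, use the directions $\psi_j=\frac{h_j}{2}(\mathbf 1_j-h/\sum_kh_k)$.
* For ellipsoids $\{vL:\|v\|_2\le r\}$, use the directions $sL/|\Omega|$, where $s$ ranges over a polynomial-size four-wise independent family $\Omega$ of sign vectors. The second and fourth moments give $\|v\|_2/\sqrt3\le\mathbb E|\langle s,v\rangle|\le\|v\|_2$, which compares the support functions.

In both cases the row set of radius $r$ contains the image of the cube of radius $r$ and is contained in the image of the cube of radius $2r$. Our upper bounds therefore apply with the enlargement doubled.

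Per-state enclosures of policies that have not yet been trained are also covered. Split each step into an action choice and a transition, and give the action choice parameters that affect only that policy.

**Audits and enlargement.** An audit is *sound* if every strict sign it reports holds throughout $\mathcal W(r)$. It has *enlargement $\lambda$* if it is sound and reports a sign whenever $\lambda r\le1$ and that strict sign holds throughout $\mathcal W(\lambda r)$.

For comparison, legality implies that a world in $\mathcal W(r)$ changes each transition probability by at most a fraction $r$. Its trajectory laws are then within relative entropy $Hr^2$ of the nominal ones. Pinsker's inequality gives $|\tau-\tau_0|\le r\sqrt{2H}$, and hence an audit with enlargement $2\sqrt H/\mu$.

Table 1: Polynomial-time enlargement for at most three policies. Lower bounds assume P ≠ NP. The first three rows use contract (1).

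| Goal | Sufficient | Necessary |
|---|---|---|
| Match the exact interval width | $O(\sqrt H)$ | $\Omega(\sqrt H)$ |
| Rank when $\mu\ge\exp(-H^\alpha)$ | $O(H^{(1+\alpha)/2})$ | exponent $(1+\alpha)/2$ |
| Rank at every nonzero margin | $O(H)$ | exponent $1$ |
| Rank with parameters reused across time | $O(\sqrt H/\mu)$ | unbounded at a fixed $H$ |

## 4 A SEMIDEFINITE SAME-WORLD CERTIFICATE

For $i\in I_t$ and $j\in I_s$ with $s<t$, define the nominal quantities

$$b_i^a=d_0P_1^a\cdots P_{t-1}^a\phi_i^a,\qquad M_{ji}^a=\psi_j^aP_{s+1}^a\cdots P_{t-1}^a\phi_i^a,\qquad v_i^a=c_a\psi_i^aP_{t+1}^a\cdots P_H^a\rho.$$

Set $M_{ji}^a=0$ when $s\ge t$. Introduce variables $\xi$ and $y_i^a$, and the linear forms

$$z_i^a=b_i^a\xi+\sum_jM_{ji}^ay_j^a,\qquad D=\sum_{i,a}v_i^ay_i^a. \tag{4}$$

Write $y_i,z_i\in\mathbb R^m$ for the vectors indexed by policies. A *certificate* consists of a number $\gamma$ and positive semidefinite $m\times m$ matrices $\Lambda_i$ such that

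$$D^2+\sum_i\big(r^2z_i^\top\Lambda_iz_i-y_i^\top\Lambda_iy_i\big)\le\gamma\xi^2\quad\text{for all real }(\xi,y). \tag{5}$$

This is one linear matrix inequality. Let $\beta(r)^2$ be the infimum of feasible $\gamma$.

**Theorem 1 (Interval width).** *Under (1)–(2), every $x\in\mathcal W(r)$ satisfies $|\tau(x)-\tau_0|\le\beta(r)$. If $9m\sqrt H\,r\le1$, then*

$$w(r)\le\beta(r)\le0.9\,w\big(9m\sqrt H\,r\big). \tag{6}$$

*A rational certificate with $\sqrt\gamma\le\beta(r)+\varepsilon$ can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.*

### 4.1 Soundness and the dual solution

Fix a world, put $\xi=1$, and define $y_i^a=x_iz_i^a$ in time order. Group the terms of each matrix product by the last perturbation they use. This gives $z_i^a=d_0P_1^a(x)\cdots P_{t-1}^a(x)\phi_i^a$ for $i\in I_t$, and $D=\tau(x)-\tau_0$. Each summand in (5) equals $(r^2-x_i^2)z_i^\top\Lambda_iz_i\ge0$. Hence $D^2\le\gamma$, which proves soundness.

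For tightness, expand $\tau=\tau_0+\sum_{S\ne\emptyset}\tau_S$ over sets of steps. If $S=\{t_1<\dots<t_k\}$, then

$$\tau_S(x)=\sum_{i_1\in I_{t_1},\dots,i_k\in I_{t_k}}C_{i_1\dots i_k}x_{i_1}\cdots x_{i_k},\qquad C_{i_1\dots i_k}=\sum_ab_{i_1}^aM_{i_1i_2}^a\cdots M_{i_{k-1}i_k}^av_{i_k}^a. \tag{7}$$

**Lemma 2 (Low-rank dual solution).** *There are unit vectors $\xi,\zeta$ in a Euclidean space and contractions $U_i$ of rank at most $m$ such that*

$$\beta(r)=\sum_{S\ne\emptyset}r^{|S|}T_S,\qquad T_S=\sum_{i_1,\dots,i_k}C_{i_1\dots i_k}\langle\zeta,U_{i_k}\cdots U_{i_1}\xi\rangle, \tag{8}$$

*with the same index ranges as in (7).*

**Proof.** The program (5) is bounded below and strictly feasible (Appendix A). Its dual therefore attains the same value. A dual solution is the Gram matrix of vectors $\xi,y_i^a$ satisfying

$$\|\xi\|=1,\qquad\operatorname{Gram}(y_i^1,\dots,y_i^m)\preceq r^2\operatorname{Gram}(z_i^1,\dots,z_i^m), \tag{9}$$

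and its objective is $\|D\|^2$. Here (4) is applied to vectors.

By (9), the assignment $z_i^a\mapsto y_i^a/r$ extends to a well-defined linear contraction on the span of $z_i^1,\dots,z_i^m$. Extend it by zero on the orthogonal complement to obtain $U_i$. The same $U_i$ serves all policies. Substitute $y_i^a=rU_iz_i^a$ repeatedly in (4), and choose a unit vector $\zeta$ with $\langle\zeta,D\rangle=\|D\|$. ∎

### 4.2 Rounding the dual solution to worlds

Define

$$N(x)^2=\sum_{S\ne\emptyset}\tau_S(x)^2,\qquad\nu(R)=\max_{x\in\mathcal W(R)}N(x).$$

For $\sigma\in\{\pm1\}^H$, let $\sigma x$ be the world obtained by multiplying the parameters of step $t$ by $\sigma_t$. Then

$$\tau(\sigma x)=\tau_0+\sum_{S\ne\emptyset}\tau_S(x)\prod_{t\in S}\sigma_t. \tag{10}$$

For uniform $\sigma$, this random variable has mean $\tau_0$ and standard deviation $N(x)$. A standard deviation is at most half the range, so

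$$\nu(R)\le w(R). \tag{11}$$

We use Grothendieck's inequality in the following form (Krivine, 1979; Alon and Naor, 2006), with $K=1.8$. For any two finite families of vectors $p$ and $u$ of norm at most one, there are jointly distributed random signs $Y(p),X(u)$ such that

$$\mathbb E[Y(p)X(u)]=\langle p,u\rangle/K\quad\text{for all }p,u. \tag{12}$$

**Lemma 3 (Simultaneous rounding).** *For every $R>0$ and $1\le k\le H$,*

$$\sum_{|S|=k}T_S^2\le K^2k^k\Big(\frac{Km}{R}\Big)^{2k}\nu(R)^2. \tag{13}$$

**Proof.** By the singular value decomposition, $U_i=\sum_{s=1}^mp_{is}u_{is}^\top$ with all vectors of norm at most one. Apply (12) to the families $\{\xi\}\cup\{p_{is}\}$ and $\{\zeta\}\cup\{u_{is}\}$. Take independent copies $(Y_j,X_j)$ for $j=0,\dots,k$.

Independently give each step $t$ a uniform color $\chi(t)\in\{1,\dots,k\}$. For $i\in I_t$ with $\chi(t)=j$, set

$$x_i=\frac Rm\sum_{s=1}^mX_{j-1}(u_{is})\,Y_j(p_{is}). \tag{14}$$

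Then $x\in\mathcal W(R)$ always.

Call $S=\{t_1<\dots<t_k\}$ *well colored* if $\chi(t_j)=j$ for every $j$. This event has probability $k^{-k}$. Condition on a coloring for which it holds, and expand $Y_0(\xi)x_{i_1}\cdots x_{i_k}X_k(\zeta)$. Every term contains exactly one $Y_j$ and one $X_j$ for each $j$. By independence and (12), the conditional expectation is

$$\frac{(R/m)^k}{K^{k+1}}\sum_{s_1,\dots,s_k}\langle\xi,u_{i_1s_1}\rangle\langle p_{i_1s_1},u_{i_2s_2}\rangle\cdots\langle p_{i_ks_k},\zeta\rangle. \tag{15}$$

The sum equals $\langle\zeta,U_{i_k}\cdots U_{i_1}\xi\rangle$. Consequently, whenever $S$ is well colored,

$$\mathbb E\big[Y_0(\xi)X_k(\zeta)\tau_S(x)\mid\chi\big]=K^{-1}\big(R/(Km)\big)^kT_S.$$

Jensen's inequality now gives

$$\mathbb E\,\tau_S(x)^2\ge k^{-k}K^{-2}\big(R/(Km)\big)^{2k}T_S^2.$$

The distribution of $x$ is the same for all $S$ of size $k$. Summing over these sets and using $N(x)\le\nu(R)$ proves (13). ∎

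**Proof of Theorem 1.** Apply Cauchy–Schwarz within each degree of (8). The bound $\binom Hk\le(eH/k)^k$ cancels the factor $k^k$ in (13):

$$\beta(r)\le\sum_{k=1}^Hr^k\binom Hk^{1/2}\Big(\sum_{|S|=k}T_S^2\Big)^{1/2}\le K\nu(R)\sum_{k\ge1}\Big(\frac{Kmr\sqrt{eH}}R\Big)^k.$$

For $R=9m\sqrt H\,r$, the ratio is $K\sqrt e/9<1/3$, so the series is less than $1/2$. Therefore

$$\beta(r)\le0.9\,\nu\big(9m\sqrt H\,r\big). \tag{16}$$

Soundness, (11), and (16) give (6). Appendix A proves the running-time claim. ∎

**Where the shared world is used.** The off-diagonal entries of $\Lambda_i$ record that all policies see the same parameter. The effect can be arbitrarily large. Apply the channel of Appendix C, with switches of length one, to an $n\times n$ Hadamard matrix divided by $n^2$. Separate value intervals have half-width at least $r/4$, and bounding the monomials of $\tau$ one at a time gives $r^2/4$. In contrast, $|\tau|\le r^2/(4\sqrt n)$ on $\mathcal W(r)$, so (16) gives $\beta(r)=O(r^2/\sqrt n)$.

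## 5 FROM INTERVAL WIDTH TO BUDGETED DECISIONS

A nearly optimal width does not by itself settle a ranking, because a positive function can vary by much more than its nominal value. The next theorem shows that such variation must disappear at a smaller radius.

**Theorem 4 (Certify or reverse).** *Under (1)–(2), suppose $\mu>0$ and put*

$$\ell=\min\{H,\ln(e/\mu)\},\qquad R=27m\sqrt{H\ell}\,r.$$

*If $R\le1$, at least one of the following holds:*

1. *$\beta(r)\le0.9\mu$, so a polynomial-time computable certificate proves that $\tau$ has the sign of $\tau_0$ throughout $\mathcal W(r)$.*
2. *Some legal world $x\in\mathcal W(R)$ has $\tau(x)\tau_0<0$.*

**Proof.** Negating $\tau$ if necessary, assume $\tau_0=\mu$. Suppose the second alternative fails. Fix $x\in\mathcal W(R)$ and let $f(\sigma)=\tau(\sigma x)$. This function is nonnegative and has mean $\mu$. Hence

$$0\le f\le\min\{1,2^H\mu\}\le e^\ell\mu. \tag{17}$$

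Bonami's inequality states that for $0\le\theta\le1$ and $p=1+\theta^2$, every real function on the uniform cube satisfies

$$\Big(\sum_S\theta^{2|S|}\widehat f(S)^2\Big)^{1/2}\le(\mathbb E|f|^p)^{1/p}. \tag{18}$$

Take $\theta=\ell^{-1/2}$. By (17), $\mathbb Ef^p\le\mu(e^\ell\mu)^{1/\ell}=e\mu^p$. By (10), the left side of (18) is at least $N(\theta x)$. Since $x$ was arbitrary, $\nu(\theta R)\le e\mu$.

Each $\tau_S$ with $S\neq\emptyset$ is homogeneous of degree at least one, so $\nu(\theta R/3)\le e\mu/3<\mu$. Finally, $\theta R/3=9m\sqrt H\,r$, and (16) gives $\beta(r)\le0.9\mu$. Solving the program with $\varepsilon=\mu/20$ produces the certificate. ∎

Applying the theorem to (3) gives the result for training sources.

**Corollary 5 (Budgeted source selection).** *Under contract (1), for any two sources and any known completion probabilities, there is a polynomial-time ranking audit with enlargement $81\sqrt{H\ell}\le81H$.*

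When $\mu=0$, the nominal world is a tie and abstention is required. When the second alternative of Theorem 4 holds, the worlds $0$ and $x$ satisfy the same enlarged contract and rank the sources oppositely. Such a pair can also be constructed.

**Proposition 6 (Finding the reversal).** *In Theorem 4, suppose $\beta(r)>0.9\mu$. Given the dual solution of Lemma 2, with each $U_i$ factored as in Lemma 3, a randomized algorithm finds $x\in\mathcal W(R)$ with $\tau(x)\tau_0<0$ in an expected polynomial number of real arithmetic operations.*

Direct sampling from (14) may need exponentially many attempts. Appendix B instead fixes the colors, the rounding signs, and the step signs in turn.

## 6 WHAT NO EFFICIENT AUDIT CAN ESTABLISH

All instances in this section use the simplest interval uncertainty. Each uncertain row is a *coin*: it has two successors with probabilities $(1\pm x_i)/2$, and its own parameter $x_i$.

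**Theorem 7 (The factor $\sqrt H$ is necessary).** *For every $\eta\in(0,1/2)$ there is a constant $C$ such that, for every fixed $H\ge C^2$, it is NP-hard to distinguish the following cases for $\tau=J_A-J_B$ under contract (1):*

* *$|\tau|\le\eta$ throughout $\mathcal W(1)$.*
* *On $\mathcal W(C/\sqrt H)$, $\tau$ takes a value at least $1-\eta$ and a value at most $-1+\eta$.*

*Moreover, there is an absolute $c>0$ such that, for every sufficiently large fixed $H$, no polynomial-time ranking audit has enlargement $c\sqrt H$ unless P = NP. This holds even at margin $\mu=1/4$.*

**Proof sketch.** The majority of $L$ coins can be made almost deterministic at radius $O(L^{-1/2})$, and a larger radius adds almost no further freedom. We use these majorities as the variables of a cut problem and amplify its gap with a constant number of repetitions. Appendix C gives the proof.

**Theorem 8 (The margin dependence is necessary).** *Fix rationals $\alpha\in(0,1]$ and $\eta\in(0,1/2)$. Unless P = NP, no polynomial-time audit has enlargement $H^{(1+\alpha)/2-\eta}$ on all instances of (1) and (3) with $q_A=1/2$, $q_B=1$, and $\mu\ge\exp(-H^\alpha)$.*

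**Proof sketch.** At these completion probabilities, base fallback makes $\tau$ a second difference of three returns. We use it to encode the squared error in a subset-product problem. Gates that are passed only rarely let a small perturbation emphasize one subset exponentially. Appendix D gives the proof.

**Reusing parameters changes the answer.** Anonymous (2026) stresses the difference between one fixed parameter and a new choice at each visit. Our certificate remains sound for a fixed parameter if each step is given its own copy. The guarantee of Theorem 4 does not carry over, for this or any other efficient audit.

**Theorem 9 (Stationary uncertainty).** *There is an absolute $c>0$ with the following property. Fix a rational $r\in(0,1]$. Consider tasks of horizon $54$ whose kernel, including each coin parameter, is the same at every step, together with two time-dependent Markov policies. It is NP-hard to distinguish $J_A-J_B\ge cr^4$ throughout $\mathcal W(1)$ from $J_A-J_B\le-cr^4$ somewhere in $\mathcal W(r)$.*

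**Proof sketch.** Revisiting a coin creates the polynomial $(x_i^2-r^2)^2$. A penalty of this form removes any advantage from parameters far from $\pm r$, so enlargement does not help. Appendix E gives the proof.

## 7 DISCUSSION AND CONCLUSION

For tabular tasks with time-indexed uncertainty, a single semidefinite program separates weak verification from missing information, up to an explicit enlargement. That enlargement is independent of model size, and its exponent in the horizon is the best available in polynomial time unless P = NP.

The tightness guarantees require legal enlarged worlds, so they concern relative row errors of order at most $H^{-1/2}$. Theorem 7 shows that beyond a constant multiple of this scale, no efficient interval is informative on all instances. The contract does not cover total-variation balls with unbounded support, constraints coupling different steps, or implicitly described state spaces. For the stationary progress tasks of Anonymous (2026), it gives only a sound relaxation. We leave open whether interval width admits a size-independent enlargement under stationary uncertainty, and whether the margin dependence in Theorem 8 is necessary with only two policies.

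## AI USE STATEMENT

An AI model developed the results and wrote this paper. The proofs have not been peer reviewed or machine checked.

## REPRODUCIBILITY STATEMENT

The work involves no data or experiments. Sections 4–5 and Appendices A–E contain the proofs, and external results are stated where they are used.

## A COMPUTING THE CERTIFICATE

**Strict feasibility.** Let $y^{(t)}$ collect the variables of step $t$, with $y^{(0)}=\xi$. Choose an integer $L\ge2$ of polynomial bit length such that

$$D^2\le L\sum_t|y^{(t)}|^2,\qquad\sum_{i\in I_t}|z_i|^2\le L\sum_{s<t}|y^{(s)}|^2.$$

Put $\lambda_t=(4L)^{H-t+1}$, $\gamma=\lambda_0$, and $\Lambda_i=\lambda_tI$ for $i\in I_t$. The right side of (5) minus the left side is at least

$$\sum_s\Big(\lambda_s-L-L\sum_{t>s}\lambda_t\Big)|y^{(s)}|^2\ge\sum_s|y^{(s)}|^2.$$

This explicit feasible point is surrounded by a feasible ball of radius $2^{-\mathrm{poly}}$.

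**Bounded multipliers.** Add $\delta^2\sum_i\operatorname{tr}\Lambda_i$ to the objective. In the dual, this adds $\delta^2I$ to the right side of the matrix inequality in (9). For a solution of that dual, the map $(rz_i^a,\delta\mathbf 1_a)\mapsto y_i^a$ extends to a contraction. Thus $y_i^a=rU_iz_i^a+n_i^a$ with $\|U_i\|\le1$ and $\|n_i^a\|\le\delta$.

Delete the terms $n_i^a$ and recompute the vectors in time order. The result satisfies (9). It changes $D$ by at most $L'\delta$, where $L'$ has polynomial bit length because the recursion has depth $H$. The penalized optimum is therefore at most $(\beta(r)+L'\delta)^2$.

Taking $\delta=\varepsilon/(4L')$ shows that some certificate has $\sqrt\gamma\le\beta(r)+\varepsilon/2$ and entries bounded by $2^{\mathrm{poly}}/\varepsilon^2$. The ellipsoid method optimizes over a semidefinite feasible set with known inner and outer balls, returning a rational feasible point. Its running time is polynomial in the input length and the logarithms of the radius ratio and inverse accuracy (Grötschel et al., 1988). This completes Theorem 1. ∎

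## B CONSTRUCTING A REVERSING WORLD

Assume $\tau_0=\mu$ and put $R'=9m\sqrt H\,r$. Carry out the first two stages for every $k\le H$.

**Fixing the colors.** By (7) and (15), $T_S$ is a sum of products along paths with nodes $(a,i,s)$. Let $\widetilde T_S$ be the same expression with any of its $k+1$ tables of inner products replaced by arbitrary tables. Every sum of the form

$$\sum_{S=\{t_1<\dots<t_k\}}T_S\widetilde T_S\prod_{j=1}^k\omega(t_j,j) \tag{19}$$

can be evaluated by dynamic programming over $j$ and pairs of nodes belonging to the same step. Take $\omega(t,j)$ to be the conditional probability that $\chi(t)=j$. The method of conditional expectations then finds a coloring with

$$Z:=\sum_{S\text{ well colored}}T_S^2\ge k^{-k}\sum_{|S|=k}T_S^2.$$

**Fixing the rounding signs.** Start with $\widetilde T_S=T_S$. The sum $\sum_{S\text{ well colored}}T_S\widetilde T_S$ is linear in each table of $\widetilde T_S$, with coefficients computable from (19).

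For any bilinear form, the randomized algorithm of Alon and Naor (2006) returns signs whose expected value is at least $0.56$ times the optimum over vectors of norm at most one. No output exceeds that optimum. Since $1/K<0.56$, one trial attains a $1/K$ fraction of it with constant probability. We can therefore replace table $j$ by $KY_j(p)X_j(u)$ without decreasing the sum, for $j=0,\dots,k$ in turn.

Define $x$ by (14) with radius $R'$. At the end, $\widetilde T_S=\pm K(Km/R')^k\tau_S(x)$ for every well-colored $S$. Cauchy–Schwarz gives $\sqrt Z\le K(Km/R')^kN(x)$. Thus (13) holds at this $k$ with $N(x)$ in place of $\nu(R')$.

The value $N(x)$ is computable by dynamic programming over pairs of states. Keep the best of the $H$ candidates. The derivation of (16) gives $\beta(r)\le0.9N(x)$, so $N(x)>\mu$.

**Fixing the step signs.** Put $x'=3\sqrt\ell\,x\in\mathcal W(R)$ and $f(\sigma)=\tau(\sigma x')$. Let $\theta=\ell^{-1/2}$, $p=1+1/\ell$, and $\Gamma=e^\ell\mu$. For a restriction $g$ of $f$, let $Q(g)$ be the left side of (18). Both $Q(g)$ and $\mathbb Eg$ are computable by the same dynamic program. Since $Q(f)\ge3N(x)>3\mu$, the inequality

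$$Q(g)^p>\Gamma^{p-1}\mathbb Eg \tag{20}$$

holds for $g=f$.

Let $g_+$ and $g_-$ be obtained by fixing one more sign. Then $Q(g)^2=\|u\|^2+\theta^2\|v\|^2$ and $Q_\pm:=Q(g_\pm)=\|u\pm v\|$ for suitable vectors $u,v$. The parallelogram law and $\|u\|\le(Q_++Q_-)/2$ give

$$Q(g)^2\le\Big(\frac{Q_++Q_-}2\Big)^2+\theta^2\Big(\frac{Q_+-Q_-}2\Big)^2.$$

By (18) in one variable, $Q(g)^p\le(Q_+^p+Q_-^p)/2$. Hence one of $g_\pm$ inherits (20).

Continue in this way until one of $g_\pm$ has negative mean. This must happen. Otherwise the mean stays nonnegative and at most doubles at each step, so the final constant lies in $[0,\min\{1,2^H\mu\}]\subseteq[0,\Gamma]$, contradicting (20). From a restriction with negative mean, fix each remaining sign so that the mean does not increase. This yields $\tau(\sigma x')<0$ and proves Proposition 6. ∎

## C THE SQUARE-ROOT LOWER BOUND

Let $\mathrm{mc}$ be the largest fraction of edges in a cut of a multigraph. There are rationals $0<c_0<c_1<1$ for which distinguishing $\mathrm{mc}\le c_0$ from $\mathrm{mc}\ge c_1$ is NP-hard (Håstad, 2001). Let $F$ be the signed vertex–edge incidence matrix divided by twice the number of edges. Then

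$$\sum_{u,v}|F_{uv}|=1,\qquad\max_{\|s\|_\infty,\|s'\|_\infty\le1}|s^\top Fs'|=\mathrm{mc}.$$

Throughout, we pad branches with deterministic steps to give them equal length.

**Switches.** A switch of odd length $L$ has one entrance, performs an $L$-step $\pm1$ walk, and outputs the sign of the sum. Each pair of time and position has its own coin. The output mean lies in $[-1,1]$ in every legal world. Setting all its parameters to $r$, or all to $-r$, gives mean $\kappa$ or $-\kappa$. Hoeffding's inequality gives $\kappa\ge1-2e^{-Lr^2/2}$.

**Channels.** Provide one switch for each row and each column of $F$, with output means $s_u$ and $s'_v$. Given an input bit, a channel acts as follows.

1. Draw $u$ with probability $\sum_v|F_{uv}|$.
2. On input $+$, obtain a bit $o$ from switch $u$. On input $-$, draw $o$ uniformly.
3. Draw $v$ with probability proportional to $|F_{uv}|$.
4. If $oF_{uv}>0$, output the bit of switch $v$. Otherwise output a uniform bit.

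The probability of output $+$ under input $+$, minus that under input $-$, is $s^\top Fs'/4$.

**The task.** A *trial* feeds the policy's action through $k$ separate channels in series. It then replaces the output by a uniform bit with probability $1/2$. The two output probabilities lie in $[1/4,3/4]$, and their difference is half the product of the $k$ channel differences.

Run $n$ trials, retaining only the number of $+$ outputs. Use a separate copy of the trial for each trial number and current count. Each final count leads to its own switch, whose output determines success. Policy A always plays $+$, and policy B always plays $-$.

Put $c_2=(c_0+c_1)/2$, $d=\frac12(c_2/4)^k$, and $n=\lceil2\ln(4/\eta)/d^2\rceil$.

**Small cuts.** If $\mathrm{mc}\le c_0$, every trial in every legal world has difference at most $d'=\frac12(c_0/4)^k$ in absolute value. The relative entropy between its two output laws is at most $16d'^2/3$. The chain rule and Pinsker's inequality give

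$$|\tau|\le2\sqrt n\,d'\le2\sqrt{2\ln(4/\eta)+1}\,(c_0/c_2)^k.$$

Choose the constant $k$ so that this is at most $\eta$.

**Large cuts.** Suppose $\mathrm{mc}\ge c_1$. Take $Lr^2$ to be a large enough constant that $\kappa^2c_1\ge c_2$ and $\kappa\ge1-\eta/2$. Set every channel according to optimal sign vectors for $F$. Under each policy the trial outputs are then independent and identically distributed, and the two probabilities differ by at least $d$.

The midpoint test on the count errs with probability at most $e^{-nd^2/2}\le\eta/4$ under each policy. Setting the final switches according to this test gives $\tau\ge\kappa(1-\eta/2)\ge1-\eta$. Reversing them gives $\tau\le-1+\eta$.

The horizon is $O_\eta(L)$ and the size is polynomial. For a given large $H$, take the largest odd $L$ that fits and pad. Then $r=O_\eta(H^{-1/2})$, which proves the first claim.

**Ranking.** Take $\eta=1/6$. Add an initial step that, with probability $1/4$, sends A directly to success and B directly to failure. The new comparison is $\frac14+\frac34\tau$. Its nominal value is $1/4$, because all switches have mean zero at $x=0$. It is at least $1/8$ on $\mathcal W(1)$ for small cuts, and negative somewhere in $\mathcal W(r)$ for large cuts. An audit with enlargement at most $1/r$ would distinguish the cases. ∎

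## D THE MARGIN LOWER BOUND

Subset Product asks whether some subset $Q$ of given integers $k_1,\dots,k_n\ge2$ has product $k_Q$ equal to a given positive integer $b$. It is NP-complete (Garey and Johnson, 1979). Let $N$ be the input length, so that $n\le N$ and $k_Q,b\le2^N$. We may assume $N$ is large.

**Gates.** A gate performs the walk of Appendix C for an even number $L$ of steps. It is passed if the sum is at least an even threshold $s$, where $0<s\le L$. Otherwise the task fails. Let $G(u)$ be the passing probability when all its parameters equal $u$. Comparing likelihoods path by path, and using the standard lower bound on a binomial probability, gives

$$\frac{G(r)}{G(-r)}\ge\Big(\frac{1+r}{1-r}\Big)^s\ge e^{2rs},\qquad G(0)\ge\frac{e^{-s^2/L}}{L+1}. \tag{21}$$

**The task.** At stage $i$, the policy includes or omits $k_i$. Each action leads to its own gate, and both gates lead to the same next stage. Passing all $n$ stages is success.

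Index the base, B, and A by $j=0,1,2$. Policy $j$ includes $k_i$ with probability $k_i^j/(1+k_i^j)$. Put

$$Z_j=\prod_i(1+k_i^j),\qquad(h_0,h_1,h_2)=(b^2-\tfrac14,\,b,\,1),\qquad Z=b^2Z_2.$$

Policy $j$ enters the first stage with probability $h_jZ_j/Z\le1$ and otherwise quits. Let $G_Q(x)$ be the product of the passing probabilities of the gates selected by $Q$. Then $J_j=(h_j/Z)\sum_Qk_Q^jG_Q(x)$, and (3) becomes

$$\tau(x)=\tfrac12J_2-J_1+\tfrac12J_0=\frac1{2Z}\sum_Q\big((k_Q-b)^2-\tfrac14\big)G_Q(x). \tag{22}$$

If there is no solution, every coefficient is positive, so $\tau>0$ on $\mathcal W(1/2)$.

If $Q^*$ is a solution, put $r=3N/s$. Set the parameters of its gates to $r$ and all others to $-r$. By (21), the sum in (22) is at most

$$G(r)^n\big(-\tfrac14+2^n4^Ne^{-6N}\big)<0.$$

**Parameters and margin.** Fix an integer $d\ge\max\{2/\alpha,3/\eta\}$ and let $H=N^d$. Take the largest even $L$ with $n(L+1)+1\le H$, and the largest even $s\le H^{(1+\alpha)/2}/(2N)$. Pad the task to horizon $H$. For large $N$,

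$$s\le\frac H{2n}\le L,\qquad\frac{ns^2}L\le\frac{H^\alpha}2,\qquad r\le7N^2H^{-(1+\alpha)/2}\le\tfrac12H^{\eta-(1+\alpha)/2}.$$

At most half of the subsets are solutions, because toggling $k_1$ changes the product. The coefficients inside the sum in (22) therefore total at least $1/2$, and $\tau_0\ge G(0)^n/(4Z)$. Since $Z\le2^{5N}$, (21) gives

$$\ln(1/\tau_0)\le H^\alpha/2+O(N\log H)\le H^\alpha.$$

The instance has polynomial size and the required margin. An audit with the stated enlargement certifies it at radius $r$ exactly when there is no solution. This proves Theorem 8. ∎

## E PARAMETERS REUSED ACROSS TIME

Use the cut problem of Appendix C and fix an integer $M\ge2/(c_1-c_0)$. For a real vector $y$ indexed by vertices, define

$$\Psi(y)=c_0+c_1-1+\mathbb E_{uv}\big[y_uy_v+M(y_u^2-1)^2+M(y_v^2-1)^2\big],$$

where $uv$ is a uniform edge. If $\mathrm{mc}\ge c_1$, an optimal cut gives $y\in\{\pm1\}^V$ with $\Psi(y)\le-(c_1-c_0)$.

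For arbitrary $y$, let $s_u\in\{\pm1\}$ be a nearest sign to $y_u$, and put $d_u=|y_u^2-1|\ge|y_u-s_u|$. Then

$$y_uy_v\ge s_us_v-d_u-d_v-\tfrac12(d_u^2+d_v^2).$$

Also $(M-\frac12)d^2-d\ge-1/(2M)$ for every real $d$. If $\mathrm{mc}\le c_0$, it follows that

$$\Psi(y)\ge c_1-c_0-1/M\ge(c_1-c_0)/2\quad\text{for every real }y.$$

Put $p_u=(1+x_u)/2$. The polynomial $r^4\Psi(x/r)$ is a combination of six types of monomials: $1$, $p_u$, $p_u^2$, $p_u^3$, $p_u^4$, and $p_up_v$. The absolute values of its coefficients sum to at most an absolute constant $C_0$. It remains to realize $r^4\Psi(x/r)/C_0$ as $J_A-J_B$.

**The task.** There is a starting hub, and there are absorbing success and failure states. Each vertex $u$ has a test state and a passed state. The only action at the test state leads to the passed state with probability $p_u$, and otherwise to failure. At the hub and at passed states, an action moves deterministically to any chosen state. This kernel is stationary.

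**The policies.** Assign disjoint windows of nine steps to the six monomial types. Consider a nonnegative combination of monomials with total weight at most one. Draw a monomial according to its weight, and fail with the remaining probability. Wait at the hub until its window, test its factors in a fixed order, and move to success. The success probability is the given combination.

This behavior is a time-dependent Markov policy that does not depend on $x$. At the hub, the conditional law of the next action depends only on time. In a window for a power of $p_u$, the time and current vertex determine the next move. In the window for products, the law of the second vertex given the first is a ratio of weights.

Let A realize the positive terms of $r^4\Psi(x/r)/C_0$ and B the absolute values of its negative terms. Theorem 9 follows with $c=(c_1-c_0)/(2C_0)$. ∎
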